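# The complexity of removing bilinear terms from non-convex mixed integer quadratic programs by linear transformation

Claude

*Autonomous unpublished manuscript*

**Abstract** Linear transformations which preserve integrality can be used to remove bilinear terms from the objective of a mixed integer quadratic program. We ask whether a good transformation can be found efficiently when the Hessian is rational. For every fixed number $n\ge 3$ of integer variables it is NP-hard, under randomised reductions, to distinguish problems which can be made separable from problems which always keep at least $3(n-2)/4$ bilinear terms. This holds even with a single negative eigenvalue. The constant $3/4$ is sharp: for fixed $n$, zero terms can be distinguished from more than $3n/4+5$ terms in polynomial time. When $n$ is part of the input, deciding whether a problem can be made separable is NP-hard under deterministic reductions.

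**Keywords** Mixed integer programming · Quadratic programming · Unimodular transformation · Integral quadratic forms · Computational complexity

## 1 Introduction

This paper studies the complexity of choosing the linear transformation with which Newby and Ali [1] preprocess non-convex mixed integer quadratic programs (MIQPs). Each bilinear term in a transformed objective costs additional variables and constraints, whether it is convexified as in Pörn et al. [2] or underestimated as in McCormick [3]. It is therefore natural to ask for the transformation which leaves the fewest such terms, and in particular whether all of them can be removed.

The closest earlier work concerns integral quadratic forms. Tridiagonal forms under unimodular congruence are studied in Newman [4]. Indefinite forms in sufficiently many variables split into smaller forms, see Watson [5] and Gerstein [6]. James [7,8] gives conditions under which indefinite forms with special determinants can be diagonalised or split. Hartung and Schnorr [9] obtain conditional hardness results for equivalence problems for ternary forms in which a bound is imposed on the transformation. We know of no earlier hardness result for diagonalisability, or for the number of bilinear terms. Our results impose no bound on the transformation and use no unproved number theoretic hypothesis.

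The main result is that, for each fixed number $n\ge3$ of integer variables, it is NP-hard under randomised reductions to tell whether the least number of bilinear terms is zero or at least $3(n-2)/4$. The Hessians used have one negative eigenvalue and come with the factorisation of their determinant. In particular, deciding whether a nonsingular symmetric $3\times3$ integer matrix can be diagonalised by a unimodular congruence is NP-complete under randomised reductions. By contrast, Ari and Hildebrand [10] solve bounded pure integer quadratic programs of fixed dimension in polynomial time. Unless NP = RP, the best preprocessing of such a problem is thus harder to find than its solution. We also show that the gap $3(n-2)/4$ is within an additive constant of a gap which can be decided in polynomial time.

Sect. 2 describes the transformation and develops two arithmetic tools. The main result is proved in Sect. 3. Sect. 4 gives a deterministic reduction for variable $n$, Sect. 5 gives the polynomial time results and Sect. 6 concludes.

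## 2 The linear transformation

Consider the problem

$$
\min_x\ \tfrac12x^THx+g^Tx\quad\text{s.t.}\quad Ax\le b,\quad x\in\mathbb R^{n_c}\times\mathbb Z^{n},\tag{1}
$$

where $H$ is rational and symmetric. Following [1], we substitute $x=Vy$, where

$$
H=\begin{bmatrix}H_{cc}&H_{cd}\\H_{cd}^T&H_{dd}\end{bmatrix},\qquad
V=\begin{bmatrix}U_{cc}&U_{cd}\\0&U_{dd}\end{bmatrix},\tag{2}
$$

$U_{cc}$ is invertible and $U_{dd}$ is unimodular. Let $\beta(H)$ be the least number of nonzero entries above the diagonal of $V^THV$, over all such $V$. Every bilinear term is counted, as in the convexification of [1, Sect. 3]. We do not exempt terms placed in a convex summand, as is done in [1, Sect. 4].

Write $\Lambda\cong\Lambda'$ if $\Lambda'=U^T\Lambda U$ with $U$ unimodular. Let $\kappa(\Lambda)$ be the largest number of blocks in a block diagonal matrix equivalent to $\Lambda$ in this sense. Put

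$$
K=\{z\in\mathbb Z^n:H_{cd}z\in\operatorname{range}H_{cc}\},\qquad\rho=n-\operatorname{rank}K .
$$

The *reduced Hessian* $\Lambda$ is the matrix of the form $H_{dd}-H_{cd}^TH_{cc}^{+}H_{cd}$ in a basis of $K$, where $H_{cc}^+$ is the pseudoinverse. If $K=\{0\}$ we set $\kappa(\Lambda)=0$.

**Proposition 2.1** *For every rational symmetric $H$ we have $\beta(H)=n-\kappa(\Lambda)$.*

*Proof* An integer vector $z$ lies in $K$ exactly when some $x=(x_c,z)$ is $H$-orthogonal to all continuous directions. The value of the reduced form at $z$ is then $x^THx$. Hence replacing $H$ by $V^THV$ does not change the class of $\Lambda$.

Regard the bilinear terms of $V^THV$ as the edges of a graph. A component with $k$ integer variables has at least $k$ edges if it also contains a continuous variable. Otherwise it has at least $k-1$ edges and is a block of the reduced Hessian. Therefore $\beta(H)\ge n-\kappa(\Lambda)$.

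Conversely, choose integer coordinates $z$ in which $K$ is given by $z_1=\dots=z_\rho=0$. Diagonalise $H_{cc}$ and complete the squares in the continuous variables with nonzero diagonal entries. The other continuous variables $w$ occur only in a bilinear form of rank $\rho$, which a change of $w$ turns into $\sum_{i\le\rho}w_iz_i$. Adding linear forms in $z$ to the $w_i$ cancels every other term containing one of $z_1,\dots,z_\rho$. The part involving only integer variables is now $\Lambda$.

Split $\Lambda$ into $\kappa(\Lambda)$ blocks. Each block can be made tridiagonal (cf. [4]): a unimodular change of all variables but the first gives the first row the form $(*,*,0,\dots,0)$, and we continue with the next row. This leaves at most $\rho+(n-\rho-\kappa(\Lambda))$ terms. □

In particular $\beta(H_{cc}\oplus\Lambda)=\beta(\Lambda)$, where on the right all variables are integer. Our hardness results are stated for pure integer problems, and so they hold with any prescribed rational $H_{cc}$, singular or not.

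The value of $\beta$ depends on arithmetic. The unimodular substitution $x=(y_1+y_3,\ y_2+y_3,\ y_1+y_2+3y_3)$ gives

$$
2x_1^2+2x_1x_2+2x_2^2-x_3^2=y_1^2+y_2^2-3y_3^2 .
$$

However $2x_1^2+2x_1x_2+3x_2^2-x_3^2$ cannot be made separable, as (F1) below shows with $p=5$.

We write $[n]=\{1,\dots,n\}$, $\langle a_1,\dots,a_n\rangle$ for a diagonal matrix, and $\cong_p$ for equivalence over the $p$-adic integers $\mathbb Z_p$. Two nonsingular matrices are in the same *genus* if they have the same inertia and are equivalent over every $\mathbb Z_p$. For odd $p$ and $a=p^vu$ with $u$ a $p$-adic unit, let $\chi_p(a)\in\mathbb F_2$ be $0$ if $u$ is a square and $1$ otherwise. Recall that $\chi_p(2)=1$ when $p\equiv\pm3\pmod 8$.

We use the Hasse–Minkowski theorem, Witt's theorem, Hilbert reciprocity, and the fact that the localisations $L_p$ of a lattice $L$ can be changed freely at finitely many primes. We also use the following facts about nonsingular forms. All of these are in O'Meara [11], see also [12, Chap. 15].

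**(F1)** For odd $p$ every form can be diagonalised over $\mathbb Z_p$. Two diagonal forms are equivalent if and only if, for each $v$, they have equally many entries of valuation $v$ and the products of those entries have the same $\chi_p$ [11, §92].

**(F2)** Over $\mathbb Z_2$ every form has a Jordan splitting $\bigoplus_v2^vG_v$, with $G_v$ integral of odd determinant. The order of $G_v$, and whether it has an odd diagonal entry, are invariants. If $G_v$ has such an entry, it can be diagonalised [11, §§91, 93].

**(F3)** Let $s_w$ be the reflection along $w$, and let $w\cdot w$ be the value of the form at $w$. The spinor norm $\theta$ is the homomorphism from rotations to square classes with $\theta(s_ws_{w'})=(w\cdot w)(w'\cdot w')$. In dimension at least three it is surjective over $\mathbb Q_p$, and also over $\mathbb Q$ if the form is indefinite [11, 91:6, 101:8].

**(F4)** (Eichler) Let $L$ and $M$ be lattices on an indefinite rational space of dimension at least three. If for every $p$ there is a rotation $\sigma_p$ with $L_p=\sigma_pM_p$ and $\theta(\sigma_p)=1$, then $L$ and $M$ are isometric [11, 104:5].

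The genera that we construct may contain several classes. The next lemma shows that this causes no difficulty.

**Lemma 2.2** *Let $n\ge3$ and let $\Lambda$ be in the genus of a nonsingular indefinite integer matrix $D=\langle a_1,\dots,a_n\rangle$. Suppose that two of the $a_i$ have $2$-adic valuations differing by $0$ or $2$. Suppose also that for each prime $p\equiv\pm1\pmod8$ two of the $a_i$ have equal $p$-adic valuations. Then $\beta(\Lambda)=0$.*

*Proof* We may regard $\Lambda$ and $D$ as Gram matrices of lattices $L$ and $M=\bigoplus\mathbb Ze_i$ on one rational space. Then $L_p=\sigma_pM_p$ for isometries $\sigma_p$, almost all equal to the identity. Since $s_{e_1}$ preserves $M_p$, we may take them to be rotations.

Let $t$ be the product of the primes $p$ at which $\theta(\sigma_p)$ has odd valuation, signed so that $t\theta(\sigma_2)$ is in the class of $1$ or $5$. Apply to $L$ a rational rotation of spinor norm $t$. Now $\theta(\sigma_p)\in\{1,\nu_p\}$ for every $p$, where $\nu_2=5$ and $\nu_p$ is a non-square unit for odd $p$.

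For each $p$ we find a rotation $\gamma_p$ of spinor norm $\nu_p$ such that $\gamma_pM_p$ is spanned by multiples of the $e_i$.

- If $p=2$, some $w=e_i+2e_j$ or $w=e_i+e_j$ has $(w\cdot w)/a_i\equiv5\pmod8$. Then $\gamma_2=s_ws_{e_i}$ preserves $M_2$.
- If $p$ is odd and $a_i,a_j$ have equal valuations, some $w\in\mathbb Z_pe_i+\mathbb Z_pe_j$ has $w\cdot w=\nu_pa_i$. Then $\gamma_p=s_ws_{e_i}$ preserves $M_p$.
- Otherwise $p$ divides $\det D$ and $p\equiv\pm3\pmod8$. Choose $i\ne j$ such that the valuations of $a_i,a_j$ have the same parity. If $a_j/a_i$ is not a square in $\mathbb Q_p$, take $\gamma_p=s_{e_i}s_{e_j}$. If $a_j=\lambda^2a_i$, put $w=\lambda e_i-e_j$. Then $s_w$ interchanges $\lambda e_i$ and $e_j$, and $\gamma_p=s_ws_{e_j}$ has spinor norm $2$, a non-square.

Replace $M_p$ by $\gamma_pM_p$ wherever $\theta(\sigma_p)=\nu_p$. This changes finitely many localisations and gives a lattice spanned by rational multiples of the $e_i$. By (F4) it is isometric to $L$. □

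Our second tool forces the entries of any diagonalisation to have prescribed quadratic characters.

**Lemma 2.3** *Let $D$ be a nonsingular diagonal integer matrix of order $n$. Let $Q$ be a product of given distinct primes $q\equiv\pm3\pmod8$ not dividing $\det D$. For each $q$ let bits $b_{q,1},\dots,b_{q,n}$ be given whose sum modulo $2$ is $\chi_q(\det D)$. In deterministic polynomial time we can find a symmetric integer matrix $\Lambda$ with the inertia of $D$ and determinant $Q^{n(n-1)}\det D$, such that*

$$
\Lambda\cong_pD\quad(p\nmid Q),\qquad
\Lambda\cong_q\langle2^{b_{q,1}},\,2^{b_{q,2}}q^2,\,\dots,\,2^{b_{q,n}}q^{2n-2}\rangle\quad(q\mid Q).\tag{3}
$$

*Proof* Over $\mathbb F_q$ rescale the coordinate vectors to have value $1$ or $2$ under $D$. The square roots needed can be found deterministically because a non-residue is known. Replacing two orthogonal vectors $w,w'$ of equal value by $w\pm w'$ doubles both values. Using this step, rescaling and reordering, we obtain an orthogonal basis with values $2^{b_{q,a}}$.

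Lift these bases simultaneously to $w_1,\dots,w_n\in\mathbb Z^n$ by the Chinese remainder theorem, and put

$$
L=\sum_{a=1}^n\mathbb Z\,Q^{a-1}w_a+Q^{n-1}\mathbb Z^n .
$$

Compute a basis of $L$ by the Hermite normal form [13], and let $\Lambda$ be its Gram matrix under $D$. If $p\nmid Q$ then $L_p=\mathbb Z_p^n$. If $q\mid Q$ then $L_q$ has the basis $q^{a-1}w_a$, $a\in[n]$. Gram–Schmidt orthogonalisation changes $w_a$ by a $\mathbb Z_q$-combination of earlier vectors. It changes neither the span of the $q^{a-1}w_a$ nor the values $w_a\cdot w_a$ modulo $q$. This proves (3). The index of $L$ is $Q^{n(n-1)/2}$, which gives the determinant. □

## 3 Hardness when $n$ is fixed

In this section $n\ge3$ is fixed. A splitting of a matrix into blocks distributes the simple prime factors of its determinant among the blocks. Lemma 2.3 lets us impose linear equations over $\mathbb F_2$ on the set of primes which each block receives. We first find equations for which such a distribution is hard to obtain.

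An instance $\Phi$ of positive one-in-three satisfiability is a nonempty list of clauses, each consisting of three Boolean variables. It is satisfiable if some assignment makes exactly one variable in each clause true. This problem is NP-complete [14, problem LO4].

Let $E$ be the set of tuples $(\phi,a_1,a_2,a_3)$ with $\phi$ a clause and $a_1,a_2,a_3\in[n]$. Put $m=|E|$ and $J=[n]\sqcup E$, and call the elements of $[n]$ *markers*. Let $C$ be the space of $x\in\mathbb F_2^J$ for which there are functions $\mu_v:[n]\to\mathbb F_2$, one for each variable, such that every clause $\phi=(u,v,w)$ satisfies

$$
x(\phi,a_1,a_2,a_3)=\mu_u(a_1)+\mu_v(a_2)+\mu_w(a_3),\qquad x(a)=x(\phi,a,a,a)\tag{4}
$$

for all $a,a_1,a_2,a_3\in[n]$. We identify sets with their indicator vectors. Taking all $\mu_v=1$ shows that $J\in C$.

**Lemma 3.1** *If $\Phi$ is satisfiable, there is a colouring $c:J\to[n]$ with $c(a)=a$ for each marker, with $c(E)=[n]$, and with every colour class in $C$. If $\Phi$ is unsatisfiable, then in any partition of $J$ into members of $C$ at most two parts contain markers.*

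*Proof* Given a satisfying assignment, colour $(\phi,a_1,a_2,a_3)$ by $a_k$, where the $k$th variable of $\phi$ is the true one. The class of colour $a$ satisfies (4) when $\mu_v$ is the indicator of $a$ for true $v$ and is zero for false $v$. The tuple $(\phi,a,a,a)$ has colour $a$.

Now suppose that at least three parts of a partition contain markers. After merging parts we have exactly three parts $x^1,x^2,x^3\in C$, each with a marker. By (4) the pair $(x^1,x^2)$ takes exactly three values in $\mathbb F_2^2$ on the tuples of each clause. Let $T_v\subseteq\mathbb F_2^2$ be the image of the corresponding pair $(\mu_v^1,\mu_v^2)$. Then $|T_u+T_v+T_w|=3$ for each clause $(u,v,w)$.

A summand of size two or four would give a sumset of even size. Two summands of size three would give all of $\mathbb F_2^2$. So one summand has size three and the others are singletons. Making $v$ true when $|T_v|=3$ therefore satisfies $\Phi$. □

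The primes being distributed impose conditions of their own, through their Legendre symbols modulo one another. These form a graph, in a way that goes back to Rédei [15]. We do not try to control this graph. Instead we add spare primes and show that its conditions can almost always be met.

Call a vertex colouring of a graph *even* if each vertex has an even number of neighbours of its own colour. By a theorem of Gallai [16, Problem 5.17], every graph has an even colouring with at most two colours. One is found by solving the equations $\sum_{j\sim i}(1+x_i+x_j)=0$ over $\mathbb F_2$. Let $S$ be a set of size $N=n^2(n+m)$ and put $I=E\sqcup S$.

**Lemma 3.2** *Fix a surjective colouring $E\to[n]$. With probability at least $1-10^{-m}$, a uniformly random graph on $I$ has an even colouring $I\to[n]$ which extends it.*

*Proof* For an extension $c$, let $B_c$ be the cut space over $\mathbb F_2$ of the disjoint union of the complete graphs on its colour classes. It has dimension $|I|-n$, and $c$ is even exactly when the random edge set is orthogonal to $B_c$. If $Z$ is the number of even extensions, Chebyshev's inequality gives

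$$
\Pr(Z=0)\le\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}=n^{-2N}\sum_{c,c'}\bigl(|B_c\cap B_{c'}|-1\bigr).
$$

Suppose that a member of $B_c\cap B_{c'}$ contains an edge. Its restriction to the $c$-class containing that edge is a spanning complete bipartite graph, hence is connected. This class therefore lies in one $c'$-class, and by symmetry the two classes are equal. They have the same colour, since they meet $E$.

Let $T$ be the set of colours whose classes under $c$ and $c'$ agree. If $T=\emptyset$ then $|B_c\cap B_{c'}|=1$. In general $|B_c\cap B_{c'}|\le2^{m+z}$, where $z$ is the number of elements of $S$ with colour in $T$. Each element of $S$ has either the same colour in $T$ under both colourings, or colours outside $T$ under both. So the pairs with a given $T$ of size $t\ge1$ contribute at most $2^m(2t+(n-t)^2)^N$ to the sum.

By convexity $2t+(n-t)^2\le n^2-3$ for $1\le t\le n$. Hence

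$$
\Pr(Z=0)\le2^{n+m}(1-3/n^2)^N\le(2/e^3)^{n+m}<10^{-m}.\qquad\square
$$

We now attach numbers to the markers. Let $p_1,\dots,p_{n-1}$ be the first $n-1$ primes congruent to $7$ modulo $8$, let $p_n=-1$, and put $\ell=8p_1\cdots p_{n-1}$. Given primes $p_i\equiv1\pmod\ell$ for $i\in I$, let $\Gamma$ be the graph on $I$ in which $i\sim j$ when $\chi_{p_i}(p_j)=1$. This relation is symmetric by quadratic reciprocity. For $c:I\to[n]$ put

$$
D_c=\langle d_1,\,4d_2,\,\dots,\,4^{n-1}d_n\rangle,\qquad d_a=p_a\prod_{i\in I,\ c(i)=a}p_i .\tag{5}
$$

The reduction is given by Algorithm 1. It *fails* if two of the $p_i$ coincide, or if a random search exceeds a suitable polynomial number of trials.

**Algorithm 1** The Hessian associated with $\Phi$

i. Compute a basis of $C^\perp$ and extend its vectors by zero on $S$. Set $r=|I|$, $X=2^{8r^2}$ and $Y=(\ell X^r)^3$.

ii. For $i\in I$ draw $p_i$ independently and uniformly from the set $\mathcal P$ of primes $p\le X$ with $p\equiv1\pmod\ell$.

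iii. For each basis vector $\lambda$ find a prime $q_\lambda\le Y$ with $q_\lambda\equiv\pm3\pmod8$ and $\chi_{q_\lambda}(p_i)=\lambda_i$ for all $i\in[n]\sqcup I$.

iv. Compute an even colouring $c_0:I\to\{1,2\}$ of $\Gamma$.

v. Apply Lemma 2.3 to $D_{c_0}$ and the primes $q_\lambda$, with all bits zero. Return the resulting matrix $\Lambda$.

The $q_\lambda$ are distinct because their characters differ, and they differ from the $p_i$ modulo $8$. Since $J\in C$, we have $\chi_{q_\lambda}(\det D_{c_0})=\sum_i\lambda_i=0$. Step v is therefore valid.

Steps ii and iii rely on two unconditional results. First, the quadratic large sieve of Heath-Brown [17] implies that bilinear sums of Jacobi symbols over odd squarefree integers up to $X$, with coefficients bounded by $1$, are $O_\varepsilon(X^{3/2+\varepsilon})$. Thus for all large $X$ and $|\alpha_p|,|\alpha'_q|\le1$,

$$
\Bigl|\sum_{p,q\le X}\alpha_p\alpha'_q(-1)^{\chi_p(q)}\Bigr|\le X^{7/4},\tag{6}
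$$

where the sum is over odd primes.

Second, Alford et al. [18, Theorem 2.1] show that for large $Y$ there is a set $\mathcal D(Y)$ of $O(1)$ integers, each larger than $\log Y$, with the following property. If $d\le Y^{1/3}$ has no divisor in $\mathcal D(Y)$, then each reduced class modulo $d$ contains $\Omega(Y/(\varphi(d)\log Y))$ primes up to $Y$. The implied constants are absolute.

**Lemma 3.3** *Algorithm 1 can be run in polynomial time so that, as $m\to\infty$, it fails with probability $o(1)$ and $\Gamma$ is within $o(1)$ of a uniformly random graph in total variation.*

*Proof* Since $\ell$ is fixed, $|\mathcal P|=\Omega(X/\log X)$. Step ii can therefore be carried out by rejection sampling, and coincidences have probability at most $r^2/|\mathcal P|$. For large $m$ we have $|\mathcal P|\ge X^{15/16}$.

For a nonempty set $F$ of pairs from $I$, consider the expectation of $\prod_{\{i,j\}\in F}(-1)^{\chi_{p_i}(p_j)}$. Condition on all primes except the two in one pair of $F$. By (6) the expectation has absolute value at most $X^{-1/8}=2^{-r^2}$. By Fourier inversion the probability of each graph is within $2^{-r^2}$ of its uniform probability. There are fewer than $2^{r^2/2}$ graphs, which proves the claim about $\Gamma$.

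In step iii take $q_\lambda\equiv3\pmod8$ if $\lambda_n=1$, and $q_\lambda\equiv5\pmod8$ otherwise. By reciprocity the remaining conditions prescribe the character of $q_\lambda$ modulo each prime $p_i$. After finding non-residues by sampling, we can compute a reduced class modulo $d=\ell\prod_{i\in I}p_i\le Y^{1/3}$ which guarantees all the conditions.

For large $m$ each $\delta\in\mathcal D(Y)$ exceeds $\ell$, so we can fix a prime factor of $\delta/\gcd(\delta,\ell)$. If $\delta\mid d$, this prime was drawn in step ii. As $Y$ does not depend on the draws, $d$ has a divisor in $\mathcal D(Y)$ with probability $O(r/|\mathcal P|)$. Otherwise a fraction $\Omega(1/\log Y)$ of the class up to $Y$ is prime. Since $\log Y$ is polynomial in $m$, polynomially many trials suffice. □

**Theorem 3.4** *Fix $n\ge3$. There is a randomised polynomial time algorithm which maps $\Phi$ to a nonsingular symmetric integer matrix $\Lambda$ of order $n$ with exactly one negative eigenvalue, together with the factorisation of $\det\Lambda$, such that*

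*(a) if $\Phi$ is satisfiable, then $\beta(\Lambda)=0$ with probability at least $2/3$;*

*(b) if $\Phi$ is unsatisfiable, then $\beta(\Lambda)\ge3(n-2)/4$ always.*

*Proof* Repeat clauses so that $m$ is large, and run Algorithm 1. If it fails, return a fixed matrix obtained from a successful run on a fixed unsatisfiable instance. It remains to study successful runs.

We first show that $D_c$ is in the genus of $D_{c_0}$ for every even colouring $c$. The determinant and inertia do not depend on $c$. For $i\in I$ all marker numbers are squares modulo $p_i$. Since $c$ is even, it follows that

$$
\chi_{p_i}(d_{c(i)})=0 .\tag{7}
$$

Now (F1) gives equivalence at $p_i$, and also at odd primes not dividing the determinant. At primes dividing $\ell$, including $2$, every $p_i$ with $i\in I$ is the square of a unit, so equivalence holds there too.

(a) By Lemmas 3.2 and 3.3, with probability $1-o(1)$ the colouring of Lemma 3.1 extends to an even colouring $c$ of $\Gamma$. Its classes on $J$ lie in $C$, so $\chi_{q_\lambda}(d_a)=0$ for all $\lambda$ and $a$. Put $Q=\prod_\lambda q_\lambda$. By (3), $\Lambda$ is in the genus of

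$$
\langle d_1,\,(2Q)^2d_2,\,\dots,\,(2Q)^{2n-2}d_n\rangle .
$$

The first two entries have $2$-adic valuations $0$ and $2$. A prime congruent to $\pm1$ modulo $8$ divides at most one entry. Lemma 2.2 gives $\beta(\Lambda)=0$.

(b) Let $\Lambda\cong\Lambda_1\oplus\dots\oplus\Lambda_k$. Diagonalise the blocks over $\mathbb Z_q$ for $q\mid Q$. By (3) and (F1) all the entries are squares in $\mathbb Q_q$.

Over $\mathbb Z_2$ there is a basis $e_1,\dots,e_n$ in which $\Lambda$ is $\langle-1,-4,\dots,-4^{n-1}\rangle$. By (F2) the blocks can be diagonalised over $\mathbb Z_2$, and their entries together are $4^{a-1}u_a$, $a\in[n]$, with each $u_a$ a unit. Let $f=\sum_b\xi_be_b$ be the new basis vector of value $4^{a-1}u_a$. Its inner products with the lattice are divisible by $4^{a-1}$, so $4^{a-b}\mid\xi_b$ for $b<a$. Expanding $f\cdot f$ gives

$$
u_a\equiv-\xi_a^2\equiv3\pmod4 .\tag{8}
$$

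Each $\det\Lambda_h$ thus has even valuation at the primes dividing $2Q$. Since $\det\Lambda=(2Q)^{n(n-1)}\prod_{i\in[n]\sqcup I}p_i$, it is a square times $\prod_{i\in J_h}p_i$, where the sets $J_h$ partition $[n]\sqcup I$. The marker $n$ belongs to the block with the negative eigenvalue. As $\chi_{q_\lambda}(\det\Lambda_h)=0$ for all $\lambda$, we have $J_h\cap J\in C$. By Lemma 3.1 at most two blocks have markers.

Consider a block $\Lambda_h$ without a marker. It is positive definite and the odd part of its determinant is $1$ modulo $4$. By (8) its order is even. Suppose that the order is two. Let $\eta_p$ be the Hilbert symbol of the two entries in a diagonalisation over $\mathbb Q_p$, which does not depend on the diagonalisation.

We have $\eta_p=1$ at the real place, at primes dividing $Q$, and at odd primes not dividing $\det\Lambda_h$. By (8), $\eta_2=-1$. For $i\in J_h$, (7) and (F1) give $\Lambda_h\cong_{p_i}\langle u,p_i\rangle$ with $u$ a unit. Here $\chi_{p_i}(u)=\chi_{p_i}(\det\Lambda_h)$ is the parity of the degree of $i$ in the subgraph of $\Gamma$ induced by $J_h$. The degrees have even sum, so $\prod_{i\in J_h}\eta_{p_i}=1$. The product over all places is then $-1$, contradicting Hilbert reciprocity.

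Every block without a marker therefore has order at least four. Hence $k\le2+(n-2)/4$, and Proposition 2.1 gives (b). □

**Corollary 3.5** *Fix $n\ge3$ and consider nonsingular symmetric integer matrices of order $n$. Deciding whether $\beta(\Lambda)=0$ is NP-complete under randomised reductions. Unless NP = RP, no polynomial time algorithm finds, for every $\Lambda$ with $\beta(\Lambda)=0$, a transformation which leaves fewer than $3(n-2)/4$ bilinear terms.*

*Proof* Hardness follows from Theorem 3.4. So does the second statement, since a proposed transformation can be checked. The entries of a diagonal matrix equivalent to $\Lambda$ divide $\det\Lambda$. Li and Margulis [19] show that, for fixed $n\ge3$, equivalent nonsingular symmetric integer matrices are related by a unimodular matrix whose entries are polynomially bounded in theirs. This gives membership in NP. □

## 4 Hardness when $n$ is part of the input

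Randomness was needed above to supply large primes. When $n$ may grow, small primes suffice and they can be found by direct search.

**Lemma 4.1** *For large $r$ we can find, deterministically in time $2^{O(r)}$, primes $p_1,\dots,p_r\equiv1\pmod8$ and primes $q_\xi\equiv5\pmod8$, $\xi\in\mathbb F_2^r$, all at most $2^{24r}$, such that $\chi_{q_\xi}(p_i)=\xi_i$.*

*Proof* Put $X=2^{24r}$. Both residue classes contain at least $X^{15/16}$ primes up to $X$. Suppose that $p_1,\dots,p_j$, with $j<r$, divide the primes in the second class by their characters into $2^j$ cells, each of size at least $4^{-j}X^{15/16}$.

Call $p$ bad for a cell $R$ if $|\sum_{q\in R}(-1)^{\chi_q(p)}|>|R|/2$. By (6) at most $2X^{7/4}/|R|$ primes up to $X$ are bad for $R$. So at most $2\cdot8^jX^{13/16}<X^{15/16}$ are bad for some cell. Any other prime in the first class splits each cell into two parts of at least a quarter of its size. We take it as $p_{j+1}$. After $r$ steps every cell is nonempty. □

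**Theorem 4.2** *Deciding whether $\beta(\Lambda)=0$ is NP-hard under deterministic many-one reductions when the order of $\Lambda$ is part of the input. This holds for nonsingular integer matrices with exactly one negative eigenvalue.*

*Proof* Deciding whether the edges of a tripartite graph can be partitioned into triangles is NP-complete, by Colbourn [20]. We may assume that each vertex has equally many neighbours in the other two parts, since otherwise the answer is no. Replace the graph by two disjoint copies, which does not change the answer. Each pair of parts now spans the same number $n$ of edges, and we may assume that $n\ge4$.

Label the vertices of each part injectively by vectors in $\mathbb F_2^k$, with $2^k$ linear in the size of the graph. The last bit records the copy, and corresponding vertices agree in the other bits. A triple of vertices, one from each part, is then a vector $z\in\mathbb F_2^r$, where $r=3k$. Apply Lemma 4.1, increasing $k$ by a constant if necessary, and write $d(z)=\prod_ip_i^{z_i}$.

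Consider a list of triples in the first copy in which each vertex $v$ occurs $\deg(v)/2$ times, followed by its image in the second copy. Call such a list $z^1,\dots,z^n$ *balanced*. The triples need not be triangles, so a balanced list is easy to construct. Associate with it the matrix

$$
D=\langle-d(z^1),d(z^2),\dots,d(z^n)\rangle .
$$

The number of triples with $z_i=1$ is the same for all balanced lists. So is the parity of the number with $z_i=z_j=1$: it is even if neither bit records the copy, and otherwise it is determined by the degrees. These data determine $\det D$ and the invariants in (F1). Also $D\cong_2\langle-1,1,\dots,1\rangle$. Hence all balanced lists give the same genus.

For each pair of parts and each $\xi$ supported on their $2k$ coordinates, prescribe at $q_\xi$ the $n$ bits $\xi\cdot e$, where $e$ runs over the edges between these parts. If $\xi$ belongs to more than one pair, the assumption on neighbours shows that the prescriptions agree up to order. The bits sum to $\sum_a\xi\cdot z^a=\chi_{q_\xi}(\det D)$. Let $\Lambda$ be the matrix given by Lemma 2.3. The whole construction takes polynomial time.

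Suppose that a triangle partition exists. Then one exists which is a balanced list. At each prescribed $q_\xi$ the characters of the entries of its matrix $D$ are the prescribed bits in some order. Multiplying the entries by the matching even powers of $q_\xi$ gives a diagonal matrix in the genus of $\Lambda$. Its entries are odd and have valuation $0$ or $1$ at primes congruent to $\pm1$ modulo $8$. Lemma 2.2 gives $\beta(\Lambda)=0$.

Conversely, suppose that $\Lambda$ is equivalent to a diagonal matrix. By (3) and (F1) its entries are $\pm d(z^a)$ times squares, for some $z^1,\dots,z^n\in\mathbb F_2^r$. Moreover

$$
\sum_{a=1}^n(-1)^{\xi\cdot z^a}=\sum_e(-1)^{\xi\cdot e}
$$

for each pair of parts and every $\xi$ supported on that pair. By Fourier inversion, the projections of the $z^a$ onto the pair are exactly its edges, each taken once. The $z^a$ therefore form a triangle partition. □

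## 5 Polynomial time results

We now show that neither indefiniteness nor the constant $3/4$ in Theorem 3.4 is an artefact of the proof. If $\rho>0$ then $\beta(H)>0$ by Proposition 2.1, and otherwise $\beta(H)=\beta(\Lambda)$. In polynomial time we can write $\Lambda\cong\Lambda'\oplus0$ with $\Lambda'$ nonsingular [13]. Then $\beta(\Lambda)\le\beta(\Lambda')$. Also $\Lambda$ can be diagonalised only if $\Lambda'$ can, since $\Lambda'$ is the form induced modulo the kernel. After clearing denominators it is therefore enough to treat nonsingular integer matrices.

### 5.1 The case when $\Lambda$ is definite

Changing sign if necessary, let $\Lambda$ be positive definite. If the lattice has an orthogonal basis, every shortest nonzero vector belongs to that basis up to sign. We find a shortest vector, test whether it spans an orthogonal summand, and repeat on its orthogonal complement. For fixed $n$ this decides whether $\beta(\Lambda)=0$ in polynomial time [21].

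### 5.2 The case when $\Lambda$ is indefinite

Here a test at the prime $2$ is enough, and no factorisation is needed. The proof uses the local-global approach to splitting found in [5,6].

**Theorem 5.1** *Let $\Lambda$ be a nonsingular indefinite symmetric integer matrix of order $n$ which can be diagonalised over $\mathbb Z_2$. Then $\beta(\Lambda)\le3n/4+5$.*

*Proof* Let $\Lambda$ be the Gram matrix of a lattice $L$ on a rational space $W$, and suppose that $n\ge25$. Let $\epsilon=\pm1$ be the sign of at least half of the eigenvalues. Every $L_p$ can be diagonalised and $\mathbb Q_p$ has at most eight square classes, so four diagonal entries lie in one class $a$.

The forms $\langle a,a,a,a\rangle$ and $\langle\epsilon,\epsilon,\epsilon,\epsilon\rangle$ both have square determinant and trivial Hasse invariant $\prod_{i<j}(a_i,a_j)_p$. They are therefore isometric over $\mathbb Q_p$. By the Hasse–Minkowski theorem $W=W_1\perp W_2$, where $W_1$ is isometric to $\langle\epsilon,\epsilon,\epsilon,\epsilon\rangle$. The space $W_2$ is still indefinite.

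For almost all $p$ we have $L_p=(L\cap W_1)_p\perp(L\cap W_2)_p$. At the remaining primes, among which we include $2$, Witt's theorem gives $L_p=\sigma_p(M_p\perp M'_p)$. Here $\sigma_p$ is an isometry and $M_p,M'_p$ are diagonal lattices on the completions of $W_1,W_2$. Composing with a coordinate reflection if necessary, we may take $\sigma_p$ to be a rotation. By (F3), the completion of $W_2$ has a rotation $\gamma_p$ with $\theta(\gamma_p)=\theta(\sigma_p)$. Replacing $M'_p$ by $\gamma_pM'_p$ makes the spinor norm trivial.

Now (F4) shows that $L$ is isometric to $M\perp M'$, where $M$ has rank four and $M'$ is indefinite and can be diagonalised over $\mathbb Z_2$. We repeat until the remaining rank is at most $24$. This gives $\kappa(\Lambda)\ge1+(n-24)/4$, which holds trivially for $n\le24$ as well. Proposition 2.1 completes the proof. □

A Jordan splitting over $\mathbb Z_2$ is computed in polynomial time by symmetric Gaussian elimination with pivots of order one or two [12, Chap. 15]. By (F2), $\Lambda$ can be diagonalised over $\mathbb Z_2$ exactly when every nonempty $G_v$ has an odd diagonal entry. If this test fails then $\beta(\Lambda)>0$, and if it succeeds then Theorem 5.1 applies. Together with Sect. 5.1 this proves the following.

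**Corollary 5.2** *For fixed $n$, rational Hessians with $\beta(H)=0$ can be distinguished in polynomial time from those with $\beta(H)>3n/4+5$. If the reduced Hessian is indefinite, this remains true when $n$ is part of the input.*

## 6 Conclusions

For a fixed number $n\ge3$ of integer variables we have located, up to an additive constant, the gap at which hidden separability becomes easy to recognise. Distinguishing zero bilinear terms from at least $3n/4-3/2$ is NP-hard under randomised reductions, while distinguishing zero from more than $3n/4+5$ takes polynomial time. Unless NP = RP, no efficient rule for choosing the transformation in [1] always minimises the number of bilinear terms, even with three integer variables.

These are worst case results and they do not concern the ranges of the transformed variables. Corollary 5.2 is a decision procedure, and we have not shown that the transformation in Theorem 5.1 can be constructed in polynomial time. We also leave open the indefinite case with two integer variables, and whether the reduction for fixed $n$ can be made deterministic.
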